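# A Short Proof of the Storage Theorem for the Two-Layer Analog Associative Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—Atiya and Abu-Mostafa showed that a continuous-time feedback network with one visible layer and one hidden layer of $n$ neurons can store any $n+1$ vectors with components in $(-1,1)$ as asymptotically stable equilibria. Their proof rests on a separate stability theorem, obtained from linearization, an eigenvalue calculation and Gershgorin's theorem. We give a self-contained proof which needs none of these. After a rescaling of the hidden potentials, the Euclidean distance to each memory decreases along all nearby trajectories. The proof covers every continuously differentiable, strictly increasing sigmoid with limits $\pm1$.

## I. INTRODUCTION

An associative memory recalls a stored vector from a corrupted copy of it. In Hopfield's continuous model [1], this is done by making each memory an attracting equilibrium. Real-valued memories are harder to store than binary ones, since the equilibria must be placed exactly and the neurons which display them cannot be driven into saturation. Atiya and Abu-Mostafa [2], [3] overcame this by adding hidden neurons. Their main result [3, Theorem 3] is that a two-layer network with $n$ hidden neurons can store any $n+1$ vectors with components in $(-1,1)$. The proof in [3] is the only one known to us.

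Several ingredients have been studied separately. Exact interpolation by feedforward networks with one hidden layer was treated by Sontag [4], Huang and Huang [5], and Sartori and Antsaklis [6], and interpolation with low sensitivity by Martin [7]. Saturated or step-like hidden units also account for stability in the autoencoders of Jiang and Pehlevan [8] and in the memory of Shafiei Kafraj *et al.* [9].

In this paper we simplify the proof of the storage theorem. We keep the hidden layer of [3], which projects the memories onto a line, puts a threshold between each pair of neighbors, and applies a large gain. We make two changes. First, we fit the differences of consecutive memories, so that the only matrix to be inverted tends to $2I$. Second, we divide the hidden potentials by the gain. Each layer then contracts the error of the other, and stability follows from one differentiation. Telescoping and diagonal rescaling are both standard devices (for the latter in Hopfield networks, see Davydov *et al.* [10]). Our contribution is the observation that they replace the whole stability theory used in the earlier proof.

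Section II describes the network. Section III gives the proof and compares it with that of [3]. Section IV works out an example, and Section V concludes.

## II. THE NETWORK

Let $u\in\mathbb R^n$ and $v\in\mathbb R^d$ be the potentials of the hidden and the visible neurons, where $n,d\ge1$ (these are $N_1$ and $N_2$ in [3]). The network is

$$
\frac{du}{dt}=-u+Af(v)+a,\qquad \frac{dv}{dt}=-v+Bf(u)+b. \tag{1}
$$

Here $A,B$ are weight matrices and $a,b$ are threshold vectors. As in [3], no symmetry is imposed on the weights. The function $f$ acts componentwise and is a *sigmoid*, by which we mean a continuously differentiable, strictly increasing function with $f(\pm\infty)=\pm1$. The proof in [3] takes $f=\tanh$.

A vector $y$ is *stored* if (1) has an asymptotically stable equilibrium $(u^*,v^*)$ with $f(v^*)=y$. Only vectors in $(-1,1)^d$ can be outputs of the visible layer.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $P'$ for the derivative of a map $P$.

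## III. THE CAPACITY OF THE NETWORK

### A. The Storage Theorem

We build a map $P$ which encodes the memories and a map $Q$ which decodes them, both with derivative of norm less than $1/2$ at the points concerned. We then connect them in a loop.

*Theorem 1:* For any sigmoid $f$ and any set of at most $n+1$ vectors in $(-1,1)^d$, there are $A,B,a,b$ for which the network (1) stores every vector of the set.

*Proof:* Adding vectors if necessary, assume that there are exactly $n+1$ distinct ones. Finitely many hyperplanes do not cover $\mathbb R^d$, so some $w$ is orthogonal to none of their differences. Number the vectors and choose $c_1,\dots,c_n$ so that

$$
w^Ty_0<c_1<w^Ty_1<\dots<c_n<w^Ty_n .
$$

Define

$$
P(v)=\big(w^Tf(v)-c_j\big)_{j=1}^n,\qquad v_m=f^{-1}(y_m),\qquad p_m=P(v_m).
$$

Multiplying $w$ and the $c_j$ by a common small positive number, we arrange that $\|P'(v_m)\|<1/2$ for all $m$.

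Next we construct $Q$. For $\alpha>0$, let $D$ and $V$ be the matrices with columns $f(\alpha p_m)-f(\alpha p_{m-1})$ and $v_m-v_{m-1}$, respectively, for $m=1,\dots,n$. The components $p_{mj}$ of $p_m$ are positive for $j\le m$ and negative for $j>m$, so $D\to2I$ as $\alpha\to\infty$. Hence $B=VD^{-1}$ exists for large $\alpha$ and tends to $V/2$. Put

$$
Q(p)=v_0+B\big[f(\alpha p)-f(\alpha p_0)\big].
$$

Summing the first $m$ columns of $BD=V$ gives $Q(p_m)=v_m$. Moreover,

$$
\|Q'(p_m)\|\le\|B\|\,\alpha g(\alpha),\qquad\text{where } g(\alpha)=\sum_{k=0}^n\sum_{j=1}^n f'(\alpha p_{kj}).
$$

Since $\int_1^\infty g\le\sum_{k,j}2/|p_{kj}|<\infty$ while $\int_1^\infty d\alpha/\alpha=\infty$, we have $\liminf_{\alpha\to\infty}\alpha g(\alpha)=0$. We can therefore fix $\alpha$ so that $\|Q'(p_m)\|<1/2$ for all $m$.

Now take the network

$$
\frac{du}{dt}=-u+\alpha P(v),\qquad \frac{dv}{dt}=-v+Q(u/\alpha).
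$$

It has the form (1), because $\alpha P(v)$ is affine in $f(v)$ and $Q(u/\alpha)$ is affine in $f(u)$. In the coordinates $x=(p,v)$ with $p=u/\alpha$, it reads

$$
\frac{dx}{dt}=-x+F(x),\qquad F(p,v)=\big(P(v),Q(p)\big).
$$

Each $x_m=(p_m,v_m)$ is fixed by $F$, so it is an equilibrium with visible output $y_m$. By the two derivative bounds, on a small ball centered at $x_m$ we have

$$
|F(x)-x_m|^2=|P(v)-P(v_m)|^2+|Q(p)-Q(p_m)|^2\le\tfrac14|x-x_m|^2. \tag{2}
$$

On this ball, therefore,

$$
\frac{d}{dt}|x-x_m|^2=-2|x-x_m|^2+2(x-x_m)^T\big(F(x)-x_m\big)\le-|x-x_m|^2. \tag{3}
$$

A trajectory starting in the ball thus stays in it and satisfies $|x(t)-x_m|\le e^{-t/2}|x(0)-x_m|$. Hence every $y_m$ is stored. ∎

*Remarks:*

a) The integral argument is needed only for general sigmoids. For $f=\tanh$, the bound $f'(s)\le4e^{-2|s|}$ gives $\alpha g(\alpha)\to0$ at once.

b) The same weights work for the discrete-time network mentioned in [3, Section III]. In our coordinates its update is $x(t+1)=F(x(t))$, and by (2) each step near $x_m$ at least halves the distance to $x_m$.

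c) As in [3], the result is local. It does not exclude spurious equilibria or limit cycles away from the memories.

### B. Comparison with the Earlier Proof

In the original coordinates, the coupling from the visible to the hidden layer grows like $\alpha$. Only its product with the coupling in the other direction is small. The proof in [3] reaches this product through a separate theorem [3, Theorem 2], in four steps:

1. Apply the principle of linearized stability.
2. Follow an eigenvector of the block Jacobian around the layers, to relate its eigenvalue to one of a product matrix.
3. Locate the eigenvalues of the product by Gershgorin's theorem.
4. Verify the resulting row-sum inequalities for the constructed network.

After the substitution $p=u/\alpha$, both couplings are small. No product has to be formed and no eigenvalue appears. The two derivative bounds and the lines (2) and (3) replace all four steps.

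The placement of the equilibria is also shorter. In [3], the output weights are obtained from the rank of an augmented staircase matrix with entries $\pm1$. These entries are only the limits of the hidden outputs. A further continuity argument, left implicit there, is needed to solve the equations at finite gain and to keep the weights bounded. Here the single limit $D\to2I$ gives both facts.

## IV. IMPLEMENTATION

We illustrate the construction with $f=\tanh$ and the vectors $y_0=(-0.5,-0.5)^T$ and $y_1=(0.75,0.25)^T$. In [3, Section VII] these are stored by training a network with two hidden neurons. By Theorem 1, one hidden neuron suffices.

Take $w=(0.4,0)^T$, $c_1=0.05$ and $\alpha=12$. Then $p_0=-1/4$, $p_1=1/4$ and $D=2\tanh3$. With $v_m=\tanh^{-1}(y_m)$, the network is

$$
\frac{du}{dt}=-u+(4.8,\ 0)\tanh v-0.6,\qquad
\frac{dv}{dt}=-v+\frac{v_0+v_1}{2}+\frac{v_1-v_0}{2\tanh3}\,\tanh u .
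$$

The points $(-3,v_0)$ and $(3,v_1)$ are equilibria. Since $\|P'(v_m)\|\le0.4$ and $\|Q'(p_m)\|<0.11$ for $m=0,1$, both are asymptotically stable.

## V. CONCLUSIONS

We have proved that the two-layer network (1) with $n$ hidden neurons stores any $n+1$ vectors in $(-1,1)^d$, for every continuously differentiable, strictly increasing sigmoid with limits $\pm1$. No independence or general position of the vectors is assumed. The equilibria are placed by inverting a matrix close to $2I$, and their stability follows by differentiating a squared distance.
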